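\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Example}{Example}

\newcommand{\proba}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\title{On the Regular Variation of Fr\'echet Ratios:\\ A Short Proof of Wang's Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a standard bivariate 1-Fr\'echet vector $(X,Y)$ with unbounded ratio $X/Y$, Wang characterized the regular variation of $\max(X,u)/\max(Y,u)$, $u\geq0$, in terms of the spectral functions. We give a short proof under the same assumptions. The variable $\max(X/t,Y)$ is distributed as a constant multiple of $Y$, and one right derivative of the resulting equality of logarithmic moments gives the exact tail of the ratio. The only tools are dominated convergence and the chain rule. No conditional distribution, joint density or point process is needed, and atoms of the ratio require no separate argument.

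\vspace{0.1in}\noindent{\bf Keywords:} Regular variation, bivariate Fr\'echet distribution, spectral functions, ratio tail index, logarithmic moment
\end{abstract}

\section{Introduction}

A measurable, eventually positive function $U$ is {\it regularly varying} with index $-\alpha$, in symbols $U\in RV_{-\alpha}$, when
\[
\lim_{t\to\infty}\frac{U(tx)}{U(t)}=x^{-\alpha}\quad\mbox{for every }x>0\,.
\]
For a random variable $Z\geq0$, the notation $Z\in RV_{-\alpha}$ refers to the function $t\mapsto\proba(Z>t)$. By Gnedenko's theorem, when $\alpha>0$ this property holds exactly when the maxima of independent copies of $Z$, suitably rescaled, converge in distribution to the standard $\alpha$-Fr\'echet law $\exp(-x^{-\alpha})$ (\cite{resnick87}, Proposition 1.11).

This note concerns the ratio $Z=(X\vee u)/(Y\vee u)$, where $(X,Y)$ is a standard bivariate 1-Fr\'echet vector and $u\geq0$ is a threshold. The quotient correlation of \cite{zhang08} is built from sample maxima of such ratios. Assuming that $X/Y$ is unbounded, \cite{wang11} proved that $Z\in RV_{-\alpha}$ if and only if $\gamma\in RV_{-\alpha}$, where $\gamma$ is an explicit integral of the spectral functions. That proof starts from a formula of \cite{weintraub91} for the conditional law of $X$ given $Y$, corrects its treatment of ties, integrates it to find the joint law of $(X/Y,Y)$, and then extracts the tail of $Z$.

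We replace all of these steps by one differentiation. By the definition of a jointly Fr\'echet pair, $(X/t)\vee Y$ has the law of $\sigma(t)Y$ for a constant $\sigma(t)$. Hence
\[
\esp\log\Big(\frac Xt\vee Y\vee u\Big)=\esp\log\big(\sigma(t)Y\vee u\big)\,.
\]
For $t\geq1$, take the right derivative in $t$ and multiply by $-t$. The left side becomes $\proba(Z>t)$. The right side becomes $\gamma(t)$ times a factor with a positive limit as $t\to\infty$, and the criterion follows.

The theorem and the exact tail formula are Wang's; the contribution here is the proof. Its two ingredients are classical in other settings. The law of $(X/t)\vee Y$ underlies the estimator of \cite{pickands81}, and its logarithmic moment underlies that of \cite{caperaa97}; see \cite{genest09}, equation (2.1). Differentiating an expected maximum to find the probability that a given term is the largest is the Williams--Daly--Zachary principle of discrete choice theory; see \cite{fosgerau13} and, without distributional assumptions, \cite{sorensen20}. We apply that idea with the threshold as a third, deterministic, term of the maximum. No result from these papers is assumed.

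Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ratio} states the tail formula (Proposition~\ref{prop:1}) and deduces the criterion (Theorem~\ref{thm:RV}). Sections~\ref{sec:examples} and~\ref{sec:maxima} give two examples and recover Wang's limit theorem for sample maxima; the proof of the criterion does not use them. Section~\ref{sec:proof} proves the tail formula and can be read right after Section~\ref{sec:prelim}. Section~\ref{sec:discussion} compares the argument with other routes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,Y)$ is a {\it standard bivariate 1-Fr\'echet} vector in the spectral form of \cite{dehaan84}:
\begin{equation}\label{eq:cdf}
\proba(X\leq x,Y\leq y)=\exp\Big\{-\int_S\Big(\frac fx\vee\frac gy\Big)\dd\mu\Big\}\,,\quad x,y>0\,.
\end{equation}
Here $(S,\mu)$ is a measure space, and the {\it spectral functions} $f,g\geq0$ both have integral one. In particular $0<X,Y<\infty$ almost surely and $\proba(Y\leq y)=e^{-1/y}$. Thus $\log Y$ is a Gumbel variable, and is integrable.

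For $u\geq0$, put $X(u)=X\vee u$, $Y(u)=Y\vee u$ and $C_u=1-e^{-1/u}\in(0,1]$. We read $e^{-c/0}$ as $0$ for $c>0$. For $t>0$, put
\[
\sigma(t)=\int_S\Big(\frac ft\vee g\Big)\dd\mu
\qquad\mbox{and}\qquad
\gamma(t)=\frac1t\int_Sf\ind_{\{f>tg\}}\dd\mu\,.
\]
Comparing integrands gives
\begin{equation}\label{eq:sigma}
1\leq\sigma(t)\leq1+\gamma(t)\leq1+1/t\,.
\end{equation}
With $x=ty$, the right side of~\eqref{eq:cdf} is $e^{-\sigma(t)/y}$. In other words,
\begin{equation}\label{eq:scale}
\frac Xt\vee Y\eqd\sigma(t)Y\,,\quad t>0\,.
\end{equation}

\section{Ratios of Fr\'echet Random Variables}\label{sec:ratio}

For $t\geq 1$, the following formula is Corollary 1 of \cite{wang11} in different notation. It is proved in Section~\ref{sec:proof}.

\begin{Prop}\label{prop:1}
Let $(X,Y)$ satisfy~\eqref{eq:cdf}. For every $t>0$ and $u\geq0$,
\begin{equation}\label{eq:tail}
\proba\big(X>tY(u)\big)=\gamma(t)\,\frac{1-e^{-\sigma(t)/u}}{\sigma(t)}\,.
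\end{equation}
\end{Prop}

\begin{Thm}[\cite{wang11}, Theorem 1]\label{thm:RV}
Let $(X,Y)$ satisfy~\eqref{eq:cdf}, with $\mu(f>tg)>0$ for every $t>0$. For each $\alpha$, the following are equivalent:
\begin{itemize}
\item[(i)] $X(u)/Y(u)\in RV_{-\alpha}$ for some $u\geq0$;
\item[(ii)] $X(u)/Y(u)\in RV_{-\alpha}$ for every $u\geq0$;
\item[(iii)] $\gamma\in RV_{-\alpha}$.
\end{itemize}
\end{Thm}

\begin{proof}
The hypothesis says that $\gamma$ is positive. Fix $u\geq0$. For $t\geq1$ we have $u\leq tY(u)$, so $\{X(u)>tY(u)\}=\{X>tY(u)\}$. Since $\sigma(t)\to1$ by~\eqref{eq:sigma}, formula~\eqref{eq:tail} gives
\[
\lim_{t\to\infty}\frac{\proba(X(u)/Y(u)>t)}{\gamma(t)}=C_u\in(0,1]\,.
\]
So the numerator belongs to $RV_{-\alpha}$ exactly when the denominator does.
\end{proof}

By~\eqref{eq:tail} with $u=0$, the hypothesis of the theorem means precisely that $X/Y$ is not essentially bounded. The same formula yields the joint law from which the original proof proceeds (\cite{wang11}, Proposition 1), and bounds that are uniform in the threshold.

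\begin{Coro}
Let $(X,Y)$ satisfy~\eqref{eq:cdf} and let $u\geq0$. Then
\begin{gather}
\proba(X/Y\leq t,\,Y>u)=\Big(1-\frac{\gamma(t)}{\sigma(t)}\Big)\big(1-e^{-\sigma(t)/u}\big)\,,\quad t>0\,,\label{eq:joint}\\
\frac{C_u\gamma(t)}{1+\gamma(t)}\leq\proba\Big(\frac{X(u)}{Y(u)}>t\Big)\leq C_u\gamma(t)\,,\quad t\geq1\,.\label{eq:uniform}
\end{gather}
\end{Coro}

\begin{proof}
The events in~\eqref{eq:tail} and~\eqref{eq:joint} partition $\{(X/t)\vee Y>u\}$, which has probability $1-e^{-\sigma(t)/u}$ by~\eqref{eq:scale}. This gives~\eqref{eq:joint}. For~\eqref{eq:uniform}, combine~\eqref{eq:tail} and~\eqref{eq:sigma} with the inequalities $C_u\leq1-e^{-c/u}\leq cC_u$, valid for $c\geq1$.
\end{proof}

\section{Examples}\label{sec:examples}

Equation~\eqref{eq:d2} below says that $\gamma(t)=-t\sigma'_+(t)$, where $\sigma'_+$ is the right derivative. Since $\sigma(t)=-\log\proba(X\leq t,Y\leq1)$, the criterion can be checked without finding spectral functions. We illustrate this on Examples 4 and 1 of \cite{wang11}.

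\begin{Example}[The logistic model]
Let $\proba(X\leq x,Y\leq y)=\exp\{-(x^{-\alpha}+y^{-\alpha})^{1/\alpha}\}$ with $1\leq\alpha<\infty$. Then
\[
\sigma(t)=(1+t^{-\alpha})^{1/\alpha}\quad\mbox{and}\quad\gamma(t)=t^{-\alpha}(1+t^{-\alpha})^{1/\alpha-1}\,.
\]
Hence $X(u)/Y(u)\in RV_{-\alpha}$ for all $u\geq 0$, and $\proba(X/Y>t)=1/(1+t^\alpha)$.
\end{Example}

\begin{Example}[A model with ties]
Let $X=(1-\rho)Z_2\vee\rho Z_3$ and $Y=\rho Z_1\vee(1-\rho)Z_2$, where $0<\rho<1$ and the $Z_i$ are independent standard 1-Fr\'echet variables. The function
\[
\sigma(t)=\rho(1+t^{-1})+(1-\rho)(t^{-1}\vee1)
\]
has a corner at $t=1$. Its right derivative gives $\gamma(t)=\rho/t$ for $t\geq1$, so $X/Y\in RV_{-1}$. At the corner,~\eqref{eq:tail} gives $\proba(X>Y)=\rho/(1+\rho)$. By symmetry $\proba(X=Y)=(1-\rho)/(1+\rho)$, which agrees with Wang's direct computation.
\end{Example}

\section{Sample Maxima of the Ratios}\label{sec:maxima}

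Wang's analysis of the quotient correlation rests on a joint limit theorem for the maxima of $X/Y$ and $Y/X$ (\cite{wang11}, Theorem 2). It is the case $u_n=0$ of the next statement. We follow Wang's deduction, using~\eqref{eq:uniform} to let the threshold vary.

Put $\gamma_+=\gamma$, and define $\gamma_-$ by exchanging $f$ and $g$. Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, and write $U^\leftarrow(m)=\inf\{t:U(t)\geq m\}$. We use one standard fact: if $U$ is non-decreasing and regularly varying with index $\alpha>0$, if $m_n\to\infty$ and if $\kappa_n\sim U^\leftarrow(m_n)$, then $\kappa_n\to\infty$ and $U(\kappa_nx)/m_n\to x^\alpha$ for all $x>0$ (\cite{bingham87}, Theorems 1.5.2 and 1.5.12).

\begin{Thm}
Let $(X,Y)$ satisfy~\eqref{eq:cdf}, with $\gamma_\pm$ positive on $(0,\infty)$, and let $\alpha_\pm>0$. Suppose that $\gamma_\pm\in RV_{-\alpha_\pm}$, that $0\leq u_n=o(n)$, and that $\kappa_n^\pm\sim(1/\gamma_\pm)^\leftarrow(nC_{u_n})$. Then
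\begin{equation}\label{eq:max}
\Big(\frac1{\kappa_n^+}\bigvee_{i=1}^n\frac{X_i(u_n)}{Y_i(u_n)},\ \frac1{\kappa_n^-}\bigvee_{i=1}^n\frac{Y_i(u_n)}{X_i(u_n)}\Big)\Rightarrow(\zeta_+,\zeta_-)\,,
\end{equation}
where $\zeta_\pm$ are independent and standard $\alpha_\pm$-Fr\'echet. Conversely, if~\eqref{eq:max} holds for a constant sequence $u_n$ and some $\kappa_n^\pm>0$, then $\gamma_\pm\in RV_{-\alpha_\pm}$.
\end{Thm}

\begin{proof}
Fix $x_\pm>0$. Put $R_n=X(u_n)/Y(u_n)$ and $p_n^\pm=\proba(R_n^{\pm1}>\kappa_n^\pm x_\pm)$. Since $nC_{u_n}\geq n/(1+u_n)\to\infty$, the fact just quoted and~\eqref{eq:uniform} give
\[
np_n^\pm\sim nC_{u_n}\gamma_\pm(\kappa_n^\pm x_\pm)\to x_\pm^{-\alpha_\pm}\,.
\]
The variables $R_n$ and $1/R_n$ cannot both exceed one. So for large $n$, the distribution function of the left side of~\eqref{eq:max} at $(x_+,x_-)$ equals $(1-p_n^+-p_n^-)^n$, which tends to $\exp(-x_+^{-\alpha_+}-x_-^{-\alpha_-})$. For the converse, apply Gnedenko's theorem and Theorem~\ref{thm:RV} to each coordinate.
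\end{proof}

\section{Proof of Proposition~\ref{prop:1}}\label{sec:proof}

Fix $u\geq0$ and let $L(c)=\esp\log(cY\vee u)$ for $c>0$. This is finite because $\log Y$ is integrable. By~\eqref{eq:scale},
\begin{equation}\label{eq:log}
\esp\log\Big(\frac Xt\vee Y(u)\Big)=L(\sigma(t))\,,\quad t>0\,.
\end{equation}
For any $a,b\geq0$, the function $t\mapsto(a/t)\vee b$ has right derivative $-at^{-2}\ind_{\{a>tb\}}$ at every $t>0$, including when $a=tb$. Differentiating under the integral signs, we get
\begin{align}
\frac{\dd^+}{\dd t}\,\esp\log\Big(\frac Xt\vee Y(u)\Big)&=-\frac{\proba(X>tY(u))}t\,,\label{eq:d1}\\
\sigma'_+(t)&=-\frac{\gamma(t)}t\,,\label{eq:d2}\\
L'(c)&=\frac{\proba(cY>u)}c=\frac{1-e^{-c/u}}c\,.\label{eq:d3}
\end{align}
Dominated convergence justifies this: for small increments, the difference quotients of the three integrands are bounded in absolute value by $1/t$, $f/t^2$ and $2/c$, respectively. The derivative in~\eqref{eq:d3} is two-sided because $\proba(cY=u)=0$. The chain rule, applied to~\eqref{eq:log}, therefore gives
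\[
\proba\big(X>tY(u)\big)=\gamma(t)L'(\sigma(t))\,,
\]
which is~\eqref{eq:tail}.\qed

\section{Discussion}\label{sec:discussion}

We know of no published proof of Theorem~\ref{thm:RV} other than Wang's. One could, however, assemble a proof from older results in two areas, and these are the natural points of comparison.

\medskip\noindent{\it Extreme-value copulas.}
Up to a change of variable, the case $u=0$ of~\eqref{eq:tail} is the law of $Y/(X+Y)$ found by \cite{ghoudi98} and used by \cite{caperaa97}. The usual derivation differentiates the bivariate distribution function and integrates the result over a region. Positive thresholds then call for the joint law of the ratio and a radial variable. Section~\ref{sec:proof} works only with the univariate laws in~\eqref{eq:scale} and treats all $u\geq0$ together. It needs no smoothness assumption, because the right derivative produces the strict inequalities $X>tY(u)$ and $f>tg$ by the same rule.

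\medskip\noindent{\it Discrete choice.}
Formula~\eqref{eq:tail} is the product of $\proba(X/t>Y)=\gamma(t)/\sigma(t)$ and $\proba((X/t)\vee Y>u)$. It thus combines two known properties of max-stable choice models: the formula for the probability that a given alternative is the best, and the independence of that event from the best value. See \cite{mcfadden78}, \cite{resnick90} and \cite{fosgerau18}. These properties are usually obtained by integrating partial derivatives of the joint distribution function, or by realizing the vector as the maximum of a Poisson process and splitting its points into independent classes. Here neither is an input. Both come from the one derivative of~\eqref{eq:log}, with no auxiliary construction.

\medskip\noindent{\it The role of the Fr\'echet law.}
Apart from the last equality in~\eqref{eq:d3}, Section~\ref{sec:proof} uses only that $X$ and $Y$ are positive, that~\eqref{eq:scale} holds, and that $\log Y$ is integrable and has no atoms. For any such pair it gives
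\[
\proba\big(X>tY(u)\big)=\frac{\gamma(t)}{\sigma(t)}\,\proba\big(\sigma(t)Y>u\big)\,.
\]
Consequently, if $\gamma$ is positive and $\proba(Y>u)>0$, then $X(u)/Y(u)\in RV_{-\alpha}$ is still equivalent to $\gamma\in RV_{-\alpha}$. The scaling relation~\eqref{eq:scale} is also the one behind the Archimax distributions of \cite{caperaa00}, which need not be max-stable.

\end{document}
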